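# Global optimality in rest-to-rest speed planning under jerk and snap constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-time rest-to-rest motion along a given path, in continuous time. The time derivatives of the arc length of orders $2,\dots,k$ have constant bounds. The speed limit is any lower semicontinuous function of position lying between two positive constants. The problem is non-convex, and sequential methods for problems of this kind usually guarantee only a KKT point. For snap-limited motion ($k=4$), and also for jerk-limited motion ($k=3$), we prove that there is exactly one KKT point. Hence the first-order conditions are sufficient, every local minimizer is global, and a sequential linearization algorithm converges to the optimum from any initial profile. The proof rests on a property valid for all $k\ge3$: every partial sum of the Hamiltonian is positive between departure and arrival. The same principle shows, for all $k\ge3$, that the highest-order constraint can be moved into the objective function without changing the optimal value. Uniqueness for $k\ge5$ remains open.

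## 1 Introduction

Once the path of a vehicle or a tool has been chosen, its timing remains to be decided. Curvature and safety zones limit the speed at each position, and the motors limit the acceleration. Jerk is bounded to protect the load. In precision machines its derivative, the snap, is bounded too [7, 8].

With speed and acceleration limits only, the minimum-time problem is convex in the squared speed [5]. A jerk limit destroys this convexity. Consolini, Locatelli and Minari [1] proposed a fast sequential method for the jerk-limited problem, aimed at a KKT point. They stress that a few percent of travel time matters in practice. This leaves a basic question: can such a method stop at a profile that is slower than the best one? We show that for rest-to-rest motion in continuous time it cannot, even when the snap is also limited.

### Problem Statement

Fix an order $k\ge3$, a path length $L>0$ and bounds $A_2,\dots,A_k>0$. Let
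$$V:\mathbb R\to[V_{\min},V_{\max}],\qquad V_{\min}>0,$$
be lower semicontinuous. This covers limits induced by bounded continuous curvature, piecewise constant limits, and limits imposed at isolated positions.

A *motion of duration $T$* is a function $s\in W^{k,\infty}(\mathbb R)$ with $s=0$ on $(-\infty,0]$ and $s=L$ on $[T,\infty)$. We denote the set of such motions by $\mathcal M_T$, and write
$$x_i=s^{(i)},\qquad v=x_1,\qquad a=x_2,\qquad u=x_k .$$
Thus $x_1,\dots,x_{k-1}$ vanish at both ends.

**Problem 1 (Minimum-time speed planning of order $k$).**
$$
\begin{aligned}
&\min\ T \qquad\text{over } T>0,\ s\in\mathcal M_T,\\
&v(t)\le V(s(t))\quad\text{for all }t,\\
&\|x_i\|_\infty\le A_i,\quad i=2,\dots,k.
\end{aligned}
$$

Let $\mathcal F_T$ be the set of feasible motions of duration $T$, and let $T^*$ be the optimal value. We do not impose $v\ge0$. It will follow from the optimality conditions.

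For $k=3$ this is the continuous problem of [1], written in time, with bounded measurable jerk and zero acceleration at the ends. In these variables the non-convex constraint is the speed limit.

### Main result

For Problem 1 we prove the following.

**Uniqueness of the KKT point, for $k=3,4$ (Theorem 1).** There is exactly one KKT point, and it is the global minimizer. All nonempty sublevel sets of the travel time are connected. The algorithm of Section 2 converges to the minimizer from every starting profile.

**Positivity of the partial Hamiltonians, for $k\ge3$ (Theorem 2).** At a KKT point the Hamiltonian is a sum of $k$ terms and equals one. Individual terms may change sign, but every partial sum is positive on $(0,T)$. In particular, the motion never stops or reverses.

**An exact relaxation, for $k\ge3$ (Theorem 3).** Drop the bound on $u$ and minimize $\int_0^T\max\{1,|u|/A_k\}\,dt$ instead of $T$. The optimal value does not change.

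### Comparison with existing literature

Sequential convex methods for jerk constraints [1, 6] and the recent dual dynamic programming method [4] target KKT points.

The closest results on global optimality concern discretized third-order problems. With $w=v^2$ regarded as a function of position, the jerk constraint reads $|w''|\le2A_3w^{-1/2}$, and $w^{-1/2}$ is also the integrand of the travel time. Consolini and Locatelli [2] use this coincidence to build a convex relaxation. They prove exactness under additional assumptions and conjecture it in general. Chen and Ding [3] derive from that relaxation a sign test on the multipliers, which certifies a computed solution after the fact. Our short Section 4 uses the idea of [2, 3], with Theorem 2 supplying the required sign in advance.

This mechanism does not extend to snap, which equals $\frac12ww'''+\frac14w'w''$. Snap-limited planning has been treated through explicit point-to-point profiles [7] and through linearized constraints [8]. Even with a constant speed limit, fourth-order optimal motions can switch infinitely often [9], so a proof cannot assume a finite sequence of arcs. We know of no earlier result making the first-order conditions sufficient for snap-limited motion under a general position-dependent speed limit.

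We also use several classical devices. The direction-finding problem follows Topkis and Veinott [10]. The multipliers are those of the state-constrained maximum principle [11]. The passage from local to global uniqueness is a mountain-pass argument [12].

### Statement of contribution

There are two new ingredients. The first is a minimum principle in the pair (time, order of the derivative), which gives Theorems 2 and 3. The second is a comparison of two snap-limited motions that uses different time shifts for different derivatives. It reduces the second-order terms to a sum of squares, with no assumption on the switching structure, on strict complementarity, or on the smoothness of $V$.

The results concern the continuous problem with constant longitudinal bounds. We make no claim about per-axis bounds or a fixed discretization.

## 2 A sequential algorithm and its limit points

The *shape* of $s\in\mathcal M_T$ is $\sigma=s(T\,\cdot)\in\mathcal M_1$. We write $(T,s)$ and $(T,\sigma)$ interchangeably. The pair is feasible exactly when $T\ge\Theta(\sigma)$, where
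$$\Theta(\sigma)=\max\Big\{\sup\frac{\sigma'}{V(\sigma)},\ \max_{2\le i\le k}\big(\|\sigma^{(i)}\|_\infty/A_i\big)^{1/i}\Big\}.$$
So Problem 1 asks to minimize $\Theta$, and the sublevel set $\mathcal G_T=\{\Theta\le T\}$ is a rescaled copy of $\mathcal F_T$.

Unless stated otherwise, we use the $C^{k-1}$ norm. For a *local minimizer* we require only minimality in a $W^{k,\infty}$ neighbourhood, which is a weaker condition.

The sets $\mathcal F_T$ are compact. By the Arzelà–Ascoli theorem, it suffices to check that the speed constraint is closed. If $s_n\to s$ and $v(t)>0$, there are $t_n\to t$ with $s_n(t_n)=s(t)$. Then $v(t)=\lim v_n(t_n)\le V(s(t))$. Consequently $\Theta$ is lower semicontinuous and attains its minimum $T^*>0$.

A perturbation $f$ of $s$ changes the speed *at a fixed position*, to first order, by
$$\ell_s(f)=\dot f-(a/v)f .$$

**Problem 2 (Linearization at a feasible pair $(T,s)$).**
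$$
\begin{aligned}
&\sup\ \delta\qquad\text{over } \delta\ge0,\ \hat s\in\mathcal M_T,\\
&v+\ell_s(\hat s-s)\le(1-\delta)V(s)\quad\text{on }\Omega_s=\{t:v(t)\ge V_{\min}/2\},\\
&\|\hat s^{(i)}\|_\infty\le(1-\delta)A_i,\quad i=2,\dots,k.
\end{aligned}
$$

This is a linear program in function space. If $(\delta,\hat s)$ is feasible for it, we say that $\hat s$ has *margin* $\delta$. We denote the optimal value by $\delta(T,s)$.

**Algorithm 1.** Start from any $\sigma_0\in\mathcal M_1$. For $n=0,1,\dots$:

1. Set $T_n=\Theta(\sigma_n)$.
2. Find $\hat\sigma_n$ with margin at least $\frac12\delta(T_n,\sigma_n)$.
3. Let $\sigma_{n+1}$ minimize $\Theta$ on the segment from $\sigma_n$ to $\hat\sigma_n$.

**Lemma 1.** *Let $\hat\sigma$ have margin $\delta>0$ at a feasible pair $(T,\sigma)$ with $T\le\bar T$.*

*(a) There is $C$, depending only on $\bar T$ and the data, such that*
$$\Theta\big(\sigma+\alpha(\hat\sigma-\sigma)\big)\le T(1-\alpha\delta/2)^{1/k}\qquad\text{for }0\le\alpha\le\delta/C .$$

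*(b) The same $\hat\sigma$ has margin $\delta/2$ at all feasible pairs near $(T,\sigma)$.*

*Proof.* (a) Put $f=\hat s-s$ and $s_\alpha=s+\alpha f$. It suffices to show that $s_\alpha$ satisfies every constraint with its bound multiplied by $1-\alpha\delta/2$. For $i\ge2$ this follows from convexity. For the speed it is immediate where $\dot s_\alpha\le\frac34V_{\min}$, provided $C\ge2$.

Consider any other time $t$. The functions $s,f$ are uniformly bounded in $W^{k,\infty}$, so for large $C$ a neighbourhood of $t$ of fixed size lies in $\Omega_s$. It contains a time $t'$ with $s(t')=s_\alpha(t)$ and $t'-t=\alpha f(t')/v(t')+O(\alpha^2)$. Therefore
$$\dot s_\alpha(t)=v(t')+\alpha\ell_s(f)(t')+O(\alpha^2)\le(1-\alpha\delta)V(s_\alpha(t))+O(\alpha^2).$$
Increasing $C$ absorbs the remainder.

(b) The derivative bounds depend continuously on $T$. Suppose the linearized speed inequality with margin $\delta/2$ failed along a sequence of pairs tending to $(T,\sigma)$. The times of failure would accumulate at a point of $\Omega_s$. By lower semicontinuity of $V$, the inequality with margin $\delta$ would fail there. ∎

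**Definition 1.** A feasible pair $(T,s)$ is a *KKT point* if there are finite measures $\nu_1,\dots,\nu_{k-1}$ and right-continuous functions $P_0,\dots,P_{k-1}$ of bounded variation on $[0,T]$ that satisfy (1)–(3). With $p=P_{k-1}$,
$$\nu_1\ge0,\quad \operatorname{supp}\nu_1\subset\{v=V(s)\},\quad x_i\,d\nu_i=A_i\,d|\nu_i|\ \ (i\ge2),\quad pu=A_k|p|\ \text{a.e.},\tag{1}$$
$$dP_0=-\frac av\,d\nu_1,\qquad dP_i=-P_{i-1}\,dt+d\nu_i\quad(1\le i\le k-1),\tag{2}$$
$$\sum_{i=0}^{k-1}P_ix_{i+1}=1\quad\text{a.e.}\tag{3}$$

By (1), all the $\nu_i$ vanish near $0$ and $T$. By (2), every $f\in W^{k,\infty}(0,T)$ satisfies
$$d\sum_{i=0}^{k-1}P_if^{(i)}=pf^{(k)}dt+\ell_s(f)\,d\nu_1+\sum_{i=2}^{k-1}f^{(i)}d\nu_i .\tag{4}$$

**Proposition 1.** *A feasible pair with $\delta(T,s)=0$ is a KKT point. Every KKT point has $T=\Theta(\sigma)$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Consider Problem 1 with $k=3$ or $k=4$.*

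*(a) There is exactly one KKT point. It is the only local minimizer and the only global minimizer.*

*(b) The set $\mathcal F_T$ is connected for every $T\ge T^*$.*

*(c) From any $\sigma_0\in\mathcal M_1$, the iterates $(T_n,\sigma_n)$ of Algorithm 1 converge to the global minimizer in $\mathbb R\times C^{k-1}$.*

*Proof.* See Appendix A, which uses Sections 3–5. ∎

**Remark 1.** Suppose $v>0$ on $(0,T)$ and $s$ is locally optimal only among nondecreasing motions. Then it is still the global minimizer. Indeed, a motion $\hat s$ with positive margin can be compressed slightly in time so that it is constant near $0$ and $T$, while keeping a positive margin. Small steps towards it preserve monotonicity, so Lemma 1 forces $\delta(T,s)=0$.

## 3 The partial Hamiltonians

In this section $k\ge3$ is arbitrary. Define
$$H_j=\sum_{i=0}^{j-1}P_ix_{i+1}\quad(1\le j\le k-1),\qquad H_k=H_{k-1}+A_k|p| .$$
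For $j<k$ we have $H_j(0)=H_j(T)=0$. Condition (3) says that $H_k=1$.

**Lemma 2.** *Let $s$ be feasible and assume (1) and (2). Then $p$ and $H_2,\dots,H_k$ are Lipschitz, $H_k$ is constant, and*
$$\dot H_j=P_{j-1}x_{j+1},\qquad 2\le j\le k-1.\tag{5}$$
*Moreover, $\nu_{k-1}$ has density $\dot p+P_{k-2}$, and $u(\dot p+P_{k-2})=0$ a.e.*

*Proof.* For $2\le i\le k-2$, the $C^1$ function $x_i$ is extremal on $\operatorname{supp}\nu_i$, so $x_{i+1}d\nu_i=0$. In $dH_j$ the two terms containing $\nu_1$ cancel and the others telescope. This gives (5).

At a time when $x_{k-1}=A_{k-1}$, feasibility and $pu=A_k|p|$ force $p(t+)\le0\le p(t-)$. The jump of $p$ there is nonnegative, so both limits are zero. The case $x_{k-1}=-A_{k-1}$ is symmetric. Thus $p$ is continuous and vanishes on $\operatorname{supp}\nu_{k-1}$. On the open set $\{p\ne0\}$ we have $\dot p=-P_{k-2}$, which is bounded. Hence $p$ is Lipschitz and $\nu_{k-1}$ has the stated density.

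Since $u=0$ a.e. on $\{|x_{k-1}|=A_{k-1}\}$, we get $u(\dot p+P_{k-2})=0$. Finally, $\frac d{dt}A_k|p|=u\dot p=-\dot H_{k-1}$ a.e. ∎

**Theorem 2.** *At every KKT point of Problem 1, for any $k\ge3$, we have $\inf P_0>0$ and*
$$v>0,\qquad H_1,\dots,H_k>0\qquad\text{on }(0,T).$$

*Proof.* Let $M\le0$ be the minimum of $H_j(t)$ over $2\le j\le k$ and $t\in[0,T]$.

*Step 1: $H_1\ge M$.* At a zero of $a$, the function $P_0$ is continuous and $H_1=H_2\ge M$. On $\{v>0\}$ put $g=P_0-M/v$. Then
$$dg=-\frac av\Big(d\nu_1+\frac{|M|}v\,dt\Big).\tag{6}$$
Start from a time with $v>0$ and move, forward or backward, in the direction in which $v$ increases, until $a$ first vanishes. By (6), $g$ does not increase along the way, and at the end $g\ge0$. So $g\ge0$ at the start.

On a component of $\{v<0\}$, $P_0$ is constant. There $H_1=P_0v$ lies between $0$ and its value at a minimum point of $v$, and both are at least $M$. Where $v=0$ we have $H_1=0$.

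*Step 2: no $H_j$ with $j\ge2$ equals $M$ in $(0,T)$.* Otherwise, take the largest such $j$. Then $j\le k-1$. Let $Z=\{t\in(0,T):H_j(t)=M\}$ and $t_0\in Z$.

Since $H_{j+1}(t_0)>H_j(t_0)$, the function $x_{j+1}$ is continuous and nonzero near $t_0$. For $j=k-1$ this holds because $p(t_0)\ne0$. So $x=x_j$ can replace $t$ as a local coordinate. By (5) and Step 1, the Lipschitz function $Y(x)=H_j-M$ satisfies
$$Y\ge0,\qquad Y'=P_{j-1},\qquad Y-xY'=H_{j-1}-M\ge0 .$$
It follows that, on either side of $x=0$,
$$Y(x)/|x|\ \text{ does not increase as }|x|\text{ increases}.\tag{7}$$

If $x_j(t_0)\neq0$, then (7) gives points of $Z$ with larger $|x_j|$. But $x_j$ vanishes at $0$ and $T$, so a positive supremum of $|x_j|$ over $Z$ would be attained. Hence $x_j=0$ on $Z$.

Suppose that $Y'(0+)\le Y'(0-)$. As $Y\ge0=Y(0)$, both derivatives vanish. Then (7) gives $Y=0$ near $0$, contradicting $x_j=0$ on $Z$. So $Y'$ jumps upward, which means that
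$$\nu_{j-1}(\{t_0\})\,x_{j+1}(t_0)>0\qquad\text{for every }t_0\in Z.\tag{8}$$

For $j\ge3$ this is impossible. An atom of $\nu_{j-1}$ has the sign of $x_{j-1}$ and lies at a maximum of $|x_{j-1}|$, where $x_{j-1}x_{j+1}\le0$.

For $j=2$, every $t_0\in Z$ has $v>0$, $a=0$, $x_3>0$ and $g=0$. Let $t_1$ be the next zero of $a$. By (6) and Step 1, $g(t_1)=0$, so $t_1\in Z$. However, $a>0$ just before $t_1$, which contradicts $x_3(t_1)>0$.

*Step 3.* It follows that $M=0$, that $H_1\ge0$, and that $H_j>0$ on $(0,T)$ for $j\ge2$.

If $v\le0$ somewhere in $(0,T)$, then $v$ has an interior minimum point. There $P_0v=H_2>0$, so $P_0<0$. Now $P_0$ is constant on the component of $\{v<V_{\min}\}$ containing that point, and this component contains times with $v>0$. This contradicts $H_1\ge0$. Hence $v>0$ on $(0,T)$.

Finally, $A_k|p|=1$ at both endpoints, so $u$ is a nonzero constant near each of them. The zeros of $a$ in $(0,T)$ therefore form a compact set. On it $P_0=H_2/v$ has a positive minimum. The argument of Step 1, with $g=P_0$, extends this lower bound to all times. ∎

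## 4 The problem with acceleration and jerk constraints

For $k=3$, positivity of $H_2$ makes the Lagrangian strictly convex in the squared speed. This is the mechanism of [2, 3].

**Proposition 2.** *For $k=3$ there is at most one KKT point.*

*Proof.* Let $(T,s)$ and $(\tilde T,\tilde s)$ be KKT points. Both motions are strictly increasing by Theorem 2. Evaluate $\tilde v,\tilde a,\tilde u$ at the position $s(t)$, and put $\rho=\tilde v/v$. Both motions begin and end with jerk $A_3$, so $\rho=1$ near the endpoints. Hence
$$E=P_1\frac{\tilde v^2-v^2}{2v}+p(\tilde a-a)$$
vanishes there. By (2),
$$dE=\Big[-\frac{H_2}2(\rho^2-1)+p\Big(\frac{\tilde u}\rho-u\Big)\Big]dt+\frac{\tilde v^2-v^2}{2v}\,d\nu_1+(\tilde a-a)\,d\nu_2 .$$
The last two terms are nonpositive, and $p\tilde u\le pu=1-H_2$. Integration gives
$$\tilde T-T=\int_0^T\Big(\frac1\rho-1\Big)dt\ \ge\ \int_0^TH_2\Big(\frac1\rho+\frac{\rho^2}2-\frac32\Big)dt .$$
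The last integral is positive unless $\rho\equiv1$. Exchanging the two motions shows that they coincide. ∎

## 5 The problem with acceleration, jerk and snap constraints

This section proves the main step.

**Proposition 3.** *Let $k=4$ and let $(T,s)$ be a KKT point. Then $s$ is an isolated point of $\mathcal F_T$.*

Choose $\tau\in(0,T/6)$ so that, on each of $[0,3\tau]$ and $[T-3\tau,T]$, we have $p\ne0$, $u$ is constant and all $\nu_i$ vanish. Put $J=[\tau,T-\tau]$. By Theorem 2, the functions $v,H_1,H_2,H_3$ have a positive lower bound on $J$.

Let $\tilde s$ run through a sequence in $\mathcal F_T$ converging to $s$. Put $f=\tilde s-s$ and $\varepsilon=\|f\|_{C^3}$. We show that eventually $f=0$. Constants in $O(\cdot)$ depend only on the data, the KKT point and its multipliers. The symbol $o(\cdot)$ refers to the sequence.

### 5.1 Three time shifts

Define
$$F_i(t,c)=\tilde s^{(i)}(t+c)-x_i(t).$$
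For $c=O(\varepsilon)$ we have $F_i=O(\varepsilon)$ when $i\le3$, and $F_4=O(1)$. We write $F_i(\theta)$ for the function $t\mapsto F_i(t,\theta(t))$. If $\theta$ is Lipschitz with $|\dot\theta|\le\frac12$, then for $i\le3$
$$\partial_cF_i=F_{i+1}+x_{i+1},\qquad \frac d{dt}F_i(\theta)=(1+\dot\theta)F_{i+1}(\theta)+x_{i+1}\dot\theta .\tag{9}$$

On $J$, let $\theta_1$ be the small solution of $F_0(\theta_1)=0$. It matches the positions of the two motions. For $j=1,2$ define in turn
$$\xi_j=F_j(\theta_j),\qquad \Delta_j=-\frac1{H_{j+1}}\Big(P_j\xi_j-\int_{[\tau,t]}\xi_j\,d\nu_j\Big),\qquad\theta_{j+1}=\theta_j+\Delta_j .\tag{10}$$
The bracket in (10) has differential $(P_j\dot\xi_j-P_{j-1}\xi_j)\,dt$. By induction and (9), the shifts $\theta_1,\theta_2,\theta_3$ are Lipschitz, and both $\theta_j$ and $\omega_j:=\dot\theta_j$ are $O(\varepsilon)$.

Put
$$n=|\omega_1|+|\omega_2|+|\omega_3|+|\Delta_1|+|\Delta_2|,\qquad N^2=\int_Jn^2\,dt .$$
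Then $n=O(\varepsilon)$. Since $\dot\Delta_j=\omega_{j+1}-\omega_j$, we also have $\|\Delta_j\|_\infty=O(N)$.

Differentiating $F_0(\theta_1)=0$ gives $(1+\omega_1)\xi_1=-v\omega_1$. Differentiating $H_{j+1}\Delta_j$ with (5) and (9) gives
$$H_{j+1}\omega_{j+1}+P_j\big(F_{j+1}(\theta_j)+x_{j+2}\Delta_j\big)=H_j\omega_j+P_{j-1}\xi_j+O(\varepsilon n).$$
Also $\xi_2=F_2(\theta_1)+x_3\Delta_1+O(\varepsilon n)$. With $D=P_2u\Delta_2/H_3$, we obtain
$$
\begin{aligned}
P_0\xi_1&=-H_1\omega_1+O(\varepsilon n),\\
P_1\xi_2&=-H_2\omega_2+O(\varepsilon n),\\
P_2F_3(\theta_2)&=-H_3(\omega_3+D)+O(\varepsilon n).
\end{aligned}\tag{11}
$$

Finally, for $r\in[0,1]$ set
$$c_r=\theta_2+r\Delta_2,\qquad K_r=P_2F_3(c_r),\qquad y=H_2/H_3 .$$
By (9) and (11), $K_r=O(n)$. All estimates below are uniform in $r$.

### 5.2 The slack in the active constraints

On $J$ consider the measure
$$d\beta_r=-\xi_1\,d\nu_1-F_2(c_r)\,d\nu_2-F_3(c_r)\,d\nu_3-pF_4(c_r)(1+\dot c_r)\,dt .$$
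Each of its four terms is nonnegative, by (1) and the feasibility of $\tilde s$. For the first term we use that $\xi_1$ compares speeds at the same position.

Let $J_r$ be the image of $J$ under $t\mapsto t+c_r(t)$, and put
$$B_r=\beta_r(J)+\int_{[0,T]\setminus J_r}|pf^{(4)}|\,dt,\qquad B=\sup_rB_r<\infty .$$
The integrals in (10) are at most $B$ in absolute value, so
$$\Delta_j=-P_j\xi_j/H_{j+1}+O(B).\tag{12}$$

Near each endpoint, $u$ is constant and $|p|$ is bounded below. The substitution $t\mapsto t+c_0(t)$ in the last term of $\beta_0$ therefore shows that $f^{(4)}$ has $L^1$ norm $O(B)$ on $[0,2\tau]\cup[T-2\tau,T]$. Integrating from the endpoints and using (12), we get
$$f,\dot f,\ddot f,f^{(3)}=O(B)\ \text{ on these intervals},\qquad \theta_1,\theta_2,\theta_3=O(B)\ \text{ at }\tau\text{ and }T-\tau .\tag{13}$$

### 5.3 A family of comparison functions

Put
$$G_i(t,c)=F_i(t,c)-c\,x_{i+1}(t)=f^{(i)}(t)+\int_0^cF_{i+1}(t,c')\,dc',$$
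and define on $J$
$$E_r=P_0G_0(\theta_1)+P_1G_1(\theta_2)+P_2G_2(c_r)+pG_3(c_r)+\tfrac12P_0\xi_1\Delta_1 .$$

*Boundary values.* By (4), the sum $\sum_iP_if^{(i)}$ equals $\int_0^\tau pf^{(4)}$ at $\tau$, and $-\int_{T-\tau}^Tpf^{(4)}$ at $T-\tau$. Use (13), the second expression for $G_i$, and the Lipschitz continuity of $p$. Writing $J_r=[t_r^-,t_r^+]$ and recalling that $pf^{(4)}\le0$, we find
$$E_r(\tau)=-\int_0^{t_r^-}|pf^{(4)}|+O(\varepsilon B),\qquad E_r(T-\tau)=\int_{t_r^+}^T|pf^{(4)}|+O(\varepsilon B).\tag{14}$$

*The differential.* For $i\le2$, (9) gives $\frac d{dt}G_i(\theta)=G_{i+1}(\theta)+F_{i+1}(\theta)\dot\theta$. For the fourth term of $E_r$, write $pG_3(c_r)=pF_3(c_r)-c_rA_4|p|$. Lemma 2 then gives
$$d\big(pG_3(c_r)\big)=-P_2G_3(c_r)\,dt+F_3(c_r)\,d\nu_3+pF_4(c_r)(1+\dot c_r)\,dt .$$
Let $I=\int_{\theta_1}^{\theta_2}F_2\,dc$. Adding the terms and using $G_0(\theta_1)=-\theta_1v$ yields the exact identity
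$$dE_r=-d\beta_r+\Big(I-\frac{a\xi_1\Delta_1}{2v}\Big)d\nu_1+(S+U_r)\,dt,\tag{15}$$
where
$$S=P_0\Big(\xi_1\omega_1-I+\frac12\frac d{dt}(\xi_1\Delta_1)\Big),\qquad U_r=P_1\xi_2\omega_2+K_r\dot c_r-P_1\Delta_2\int_0^rF_3(c_q)\,dq .$$

The bracket multiplying $d\nu_1$ is $O(\varepsilon|\Delta_1|)$, which by (12) is $O(\varepsilon|\xi_1|+\varepsilon B)$. That term therefore has total variation $O(\varepsilon B)$.

By (9),
$$I=\tfrac12\Delta_1\big(F_2(\theta_1)+\xi_2\big)+O(\varepsilon n^2),\qquad \dot\xi_1=F_2(\theta_1)+a\omega_1+O(\varepsilon n).$$
Hence
$$S=\tfrac12P_0\xi_1(\omega_1+\omega_2)+\tfrac12P_0\Delta_1(a\omega_1-\xi_2)+O(\varepsilon n^2).$$
In $S$ and $U_r$, substitute first (12) and then (11). Using $P_1a=H_2-H_1$, we obtain
$$
\begin{aligned}
S&=-\frac{H_1^2}{2H_2}\,\omega_1^2+O(\varepsilon n^2+\varepsilon B),\\
U_r&=-H_2\omega_2^2+K_r\dot c_r-y\omega_2\int_0^rK_q\,dq+O(\varepsilon n^2+\varepsilon B).
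\end{aligned}\tag{16}
$$

Integrating (15) and using (14) gives $B_r=O(N^2+\varepsilon B)$. Taking the supremum over $r$, for small $\varepsilon$ we conclude that
$$B=O(N^2).\tag{17}$$
In particular, $B\to0$.

**Lemma 3.** *We have $K_r=-H_3\big(\omega_3+(1-r)D\big)+z_r$, where $\int_Jn|z_r|\,dt=o(N^2)$ uniformly in $r$.*

*Proof.* By (9) and (11), $z_r$ differs by $O(\varepsilon n)$ from
$$z_r^*=K_r-K_0-rP_2u\Delta_2=P_2\Delta_2\int_0^rF_4(c_q)\,dq .$$

The function $W=\int_0^1|F_4(c_q)|\,dq$ is uniformly bounded, and $\int_J|p|W\le2B\to0$. So $W\to0$ in measure, and hence in $L^2$, on $J\cap\{p\ne0\}$. The integral of $n|z_r^*|$ over this set is $O(N\|\Delta_2\|_\infty\|W\|_2)=o(N^2)$.

Almost everywhere on $\{p=0\}$, Lemma 2 shows that $P_2$ is the density of $\nu_3$ and that $P_2u=0$. There $z_r^*=K_r-K_0$, which has $L^1$ norm at most $2B$. Since $n=O(\varepsilon)$, this set contributes $O(\varepsilon N^2)$. ∎

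### 5.4 A sum of squares

We now combine $E_0$ and $E_1$ with time-dependent weights:
$$E=(1-\lambda)E_0+\lambda E_1,\qquad\lambda=\frac{H_3}{H_2+H_3}=\frac1{1+y}.$$
By Theorem 2, $\lambda$ is Lipschitz on $J$ and takes values in $(0,1)$. The differential of $E$ contains the additional term
$$\dot\lambda(E_1-E_0)\,dt=\dot\lambda\Delta_2\int_0^1\big(K_r+pF_4(c_r)\big)dr\,dt .$$
The part containing $pF_4$ has total variation $O(\varepsilon B)$. By (5), (12), (11) and $P_2x_3=H_3-H_2$,
$$\dot\lambda\Delta_2=-\lambda^2y\big((1-y)\omega_2-D\big)+O(\varepsilon n+B).$$

Insert (16) and Lemma 3 in (15), discard the nonpositive measures $-\beta_0,-\beta_1$, and use (17). This gives
$$E(T-\tau)-E(\tau)\le-\int_J\Big(\frac{H_1^2}{2H_2}\,\omega_1^2+H_3R\Big)dt+o(N^2),\tag{18}$$
where
$$R=y\omega_2^2+(1-\lambda)\omega_2(\omega_3+D)+\lambda\omega_3^2-\lambda^2y(2\omega_2-D)\Big(\omega_3+\frac D2\Big).$$
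Expanding both sides verifies the identity
$$(1+y)^2R=\frac y2(D+\omega_3+y\omega_2)^2+\frac y2(\omega_2-\omega_3)^2+\frac y2(1+4y+y^2)\,\omega_2^2+\omega_3^2 .\tag{19}$$

*Proof of Proposition 3.* On $J$, the ratio $y$ stays in a compact subset of $(0,\infty)$. By (19), the integrand in (18) is at least a positive constant times $\omega_1^2+\omega_2^2+\omega_3^2$. By (14), the left-hand side of (18) is at least $-O(\varepsilon B)$. Hence
$$\int_J(\omega_1^2+\omega_2^2+\omega_3^2)\,dt=o(N^2).$$
Moreover, $\dot\Delta_j=\omega_{j+1}-\omega_j$, and $\Delta_j(\tau)=O(N^2)$ by (13) and (17). So $N^2=o(N^2)$, and eventually $N=0$.

Then $B=0$ by (17). By (13), $f$ vanishes outside $J$ and $\theta_1(\tau)=0$. Since $\omega_1=0$, we get $\theta_1\equiv0$, that is, $\tilde s=s$. ∎

## 6 Speed planning with constraints of general order

The minimum principle of Section 3 also has a global consequence at every order.

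**Theorem 3.** *Let $k\ge3$. Over all pairs $(T,s)$ that satisfy every constraint of Problem 1 except $\|u\|_\infty\le A_k$, the minimum of*
$$\mathcal R(T,s)=\int_0^T\max\{1,|u|/A_k\}\,dt$$
*equals $T^*$.*

*Proof.* A minimizer of Problem 1 has $\mathcal R=T^*$. Conversely, take any admissible pair. Slowing it down by a factor $1+\eta$ multiplies $\mathcal R$ by at most $1+\eta$. So we may assume that its constraints hold strictly. Call its cost $\mathcal R_0$, and fix $b>\max\{A_k,\|u\|_\infty\}$.

The function $V$ is an increasing limit of Lipschitz functions bounded below by $V_{\min}$. By compactness and smoothing, there is a smooth $\hat V$ with $V_{\min}/2\le\hat V\le V$ and $v<\hat V(s)$ along our motion.

*A penalized problem.* For even $m\ge2$ put
$$\Psi(s,v)=\Big(\frac{v_+}{\hat V(s)}\Big)^m,\qquad\varphi_i(x)=\Big(\frac x{A_i}\Big)^m\ \ (2\le i<k),\qquad\varphi_k(u)=\Big(\frac{|u|}{A_k}-1\Big)_++\frac{u^2}m .$$
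Minimize $\int_0^T\big(1+\Psi+\sum_{i=2}^k\varphi_i(x_i)\big)dt$ over all motions of any duration with $|u|\le b$. A minimizer exists by compactness and the convexity of $\varphi_k$. Comparison with our motion bounds the minimum by $\mathcal R_0+o(1)$ as $m\to\infty$.

Apply Pontryagin's maximum principle for autonomous free-time problems without state constraints [13]. The cost multiplier is nonzero. Otherwise identity (20) of Appendix B, with $\nu_i=0$, $H_k=0$ and $b$ in place of $A_k$, would force all multipliers to vanish. So there are $C^1$ functions with
$$\dot P_0=\Psi_s,\qquad\dot P_1=-P_0+\Psi_v,\qquad\dot P_i=-P_{i-1}+\varphi_i'(x_i)\quad(2\le i<k).$$
The control maximizes $pu-\varphi_k(u)$ on $[-b,b]$, and it is continuous by strict convexity. Set
$$\hat H_j=\sum_{i<j}P_ix_{i+1}-\Psi-\sum_{i=2}^j\varphi_i(x_i),\qquad 1\le j\le k.$$
The free-time condition is $\hat H_k=1$. For $j<k$, the function $\hat H_j$ vanishes at both ends and has derivative $-\dot P_jx_{j+1}$.

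*All $\hat H_j$ are nonnegative.* Suppose their overall minimum $M$ is negative. Let $j<k$ be the largest index attaining it, at a time $t_0\in(0,T)$. There
$$P_jx_{j+1}=\hat H_{j+1}-\hat H_j+\varphi_{j+1}>0,$$
so $x_{j+1}(t_0)\ne0$.

If $j=1$, then $\dot P_1(t_0)=0$. This gives $M=v\Psi_v-\Psi\ge0$, a contradiction.

If $j\ge2$, regard $Y=\hat H_j+\varphi_j-M$ as a $C^1$ function of $x=x_j$. Then $Y'=P_{j-1}$ and $Y-xY'=\hat H_{j-1}-M\ge0$, so (7) holds. On the other hand, $\varphi_j(x)/|x|$ increases strictly with $|x|$. The two quotients agree at $x_j(t_0)$; if that value is zero, both tend to zero. Thus $Y<\varphi_j$ for slightly larger $|x|$, contradicting $\hat H_j\ge M$.

*Passing to the limit.* We now have $pu-\varphi_k(u)=1-\hat H_{k-1}\le1$. If $|u|>A_k$ at some time, the maximum condition would give $pu-\varphi_k(u)\ge1+u^2/m$. Hence every penalized minimizer satisfies $|u|\le A_k$.

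Their durations are at most $\mathcal R_0+o(1)$, and a subsequence converges in $C^{k-1}$. Since the penalty integrals stay bounded, the limit satisfies $v\le\hat V(s)$ and $|x_i|\le A_i$ for $2\le i\le k$. Therefore $T^*\le\mathcal R_0$. ∎

**Corollary 1.** *Let $k\ge3$. Suppose $(T,s)$ is feasible for the problem of order $k-1$, and $s^{(k-1)}$ has finite total variation on $\mathbb R$. Then the optimal time of order $k$ satisfies*
$$T^*\le T+\operatorname{TV}\big(s^{(k-1)}\big)/A_k .$$

*Proof.* Slow $s$ down slightly, then mollify and translate it. The constraints of order less than $k$ are preserved, because the set $\{(s,v):v<V(s)\}$ is open. The duration increases arbitrarily little, and $\int|u|\le\operatorname{TV}(s^{(k-1)})$. Apply Theorem 3 with $\max\{1,x\}\le1+x$. ∎

For instance, a jerk-limited plan can be made snap-limited at a time cost of at most the total variation of its jerk divided by $A_4$, however irregular $V$ is.

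**Remark 2.** For $k=3$ and strictly increasing motions,
$$\mathcal R=\int_0^L\max\Big\{w^{-1/2},\frac{|w''|}{2A_3}\Big\}\,ds .$$
This is the continuous counterpart of the convex relaxation in [2]. The conjecture of [2] concerns the discretized problem, which Theorem 3 does not address.

**Remark 3.** The proof of Theorem 1 applies to any order for which the conclusion of Proposition 3 holds. We have not found an analogue of (19) for $k\ge5$.

## References

[1] L. Consolini, M. Locatelli, A. Minari. A sequential approach for speed planning under jerk constraints. arXiv:2105.15095, 2021.

[2] L. Consolini, M. Locatelli. Is time-optimal speed planning under jerk constraints a convex problem? *Automatica* 169:111864, 2024.

[3] Y. Chen, Y. Ding. Fast jerk-limited time-optimal path parameterization with global optimality certificates. arXiv:2612.21150, 2026.

[4] Y. Wang, J. Yan, C. Hu, Z. Li. Reachability-augmented dual dynamic programming for optimal path parameterization. arXiv:2605.19089, 2026.

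[5] D. Verscheure, B. Demeulenaere, J. Swevers, J. De Schutter, M. Diehl. Time-optimal path tracking for robots: a convex optimization approach. *IEEE Trans. Automatic Control* 54(10), 2009.

[6] F. Debrouwere et al. Time-optimal path following for robots with convex–concave constraints using sequential convex programming. *IEEE Trans. Robotics* 29(6), 2013.

[7] P. Lambrechts, M. Boerlage, M. Steinbuch. Trajectory planning and feedforward design for electromechanical motion systems. *Control Engineering Practice* 13(2), 2005.

[8] M. Chen, Y. Sun, J. Xu, J. Liu. Snap-bounded and time-optimal feedrate scheduling for robotic milling of complex surface parts with analytical solution. *IEEE Trans. Industrial Informatics*.

[9] Y. Wang, C. Hu, Z. Li, Y. Lin, S. Lin, S. He. Chattering phenomena in time-optimal control for high-order chain-of-integrator systems with full state constraints. arXiv:2403.17675, 2024.

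[10] D. M. Topkis, A. F. Veinott. On the convergence of some feasible direction algorithms for nonlinear programming. *SIAM J. Control* 5(2), 1967.

[11] R. F. Hartl, S. P. Sethi, R. G. Vickson. A survey of the maximum principles for optimal control problems with state constraints. *SIAM Review* 37(2), 1995.

[12] A. Ambrosetti, P. H. Rabinowitz. Dual variational methods in critical point theory and applications. *J. Functional Analysis* 14, 1973.

[13] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, E. F. Mishchenko. *The Mathematical Theory of Optimal Processes*. Interscience, 1962.

## Appendix A. Proof of Theorem 1

**(a)** A global minimizer exists. By Lemma 1 and Proposition 1, every local minimizer is a KKT point. It remains to exclude two distinct KKT points. Proposition 2 does this for $k=3$, so let $k=4$.

Suppose $(T_1,\sigma_1)\ne(T_2,\sigma_2)$ are KKT points. Since $T_i=\Theta(\sigma_i)$, the shapes differ. Let $T^\circ$ be the infimum of those $T$ for which both shapes lie in one connected component $\mathcal K_T$ of $\mathcal G_T$. It is finite because $\Theta$ is bounded on the segment joining them.

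The set $\mathcal K=\bigcap_{T>T^\circ}\mathcal K_T$ is a nested intersection of compact connected sets. It is therefore a compact connected subset of $\mathcal G_{T^\circ}$. It contains both shapes, so it has no isolated points. Proposition 3 now has two consequences:

- $T^\circ>T_i$ for $i=1,2$, since otherwise $\sigma_i$ would be isolated in $\mathcal K\subset\mathcal G_{T_i}$.
- No pair $(T^\circ,\sigma)$ with $\sigma\in\mathcal K$ is a KKT point.

By Proposition 1, each $\sigma\in\mathcal K$ admits a shape $\hat\sigma$ with positive margin at $(T^\circ,\sigma)$. For $\sigma=\sigma_i$ we can take $\hat\sigma=\sigma_i$, because $T^\circ>T_i$. By Lemma 1(b), each choice keeps half its margin in a neighbourhood of $\sigma$.

Cover $\mathcal K$ by finitely many such neighbourhoods, so that each $\sigma_i$ belongs only to its own. Combine the chosen shapes with a partition of unity. Since Problem 2 is linear, this gives a continuous map $\Phi:\mathcal K\to\mathcal M_1$ and a number $\delta_0>0$ such that $\Phi(\sigma)$ has margin $\delta_0$ at $(T^\circ,\sigma)$, and $\Phi(\sigma_i)=\sigma_i$.

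By Lemma 1(a), the continuous map
$$\sigma\mapsto\sigma+(\delta_0/C)\big(\Phi(\sigma)-\sigma\big)$$
sends $\mathcal K$ into $\mathcal G_T$ for some $T<T^\circ$. Its image is connected and contains $\sigma_1$ and $\sigma_2$. This contradicts the definition of $T^\circ$.

**(b)** Each component of $\mathcal G_T$ is compact, so $\Theta$ attains its minimum over that component at some $\sigma$. If $\delta(\Theta(\sigma),\sigma)$ were positive, Lemma 1(a) would give a segment within the component along which $\Theta$ falls below $\Theta(\sigma)$. Hence every component contains the shape of the unique KKT point.

**(c)** Put $\delta_n=\delta(T_n,\sigma_n)$. Lemma 1(a) gives
$$T_{n+1}\le T_n\big(1-\delta_n^2/(8C)\big)^{1/k}.$$
Since $T_n\ge T^*>0$, we have $\delta_n\to0$. The iterates stay in a compact set. Every cluster point is feasible, and by Lemma 1(b) it has $\delta=0$. It is therefore the unique KKT point, so the whole sequence converges. ∎

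## Appendix B. Proof of Proposition 1

We first record an identity. Under (1) and (2),
$$d\sum_{i=1}^{k-1}iP_ix_i=\big(kA_k|p|-H_k\big)dt+\sum_{i=1}^{k-1}i\,x_i\,d\nu_i .$$
The sum on the left vanishes at both ends, and $H_k$ is constant by Lemma 2. Hence
$$H_kT=kA_k\int_0^T|p|\,dt+\sum_{i=1}^{k-1}i\int x_i\,d\nu_i ,\tag{20}$$
and all terms on the right are nonnegative. At a KKT point one of them is positive. So some constraint is active, and $T=\Theta(\sigma)$.

Now suppose $\delta(T,s)=0$. The set $\mathcal C=\{t:v=V(s)\}$ is compact, because $V(s)-v$ is nonnegative and lower semicontinuous.

No $\hat s\in\mathcal M_T$ satisfies both $\|\hat s^{(i)}\|_\infty<A_i$ for $2\le i\le k$ and $\ell_s(\hat s-s)<0$ on $\mathcal C$. Indeed, $\ell_s(\hat s-s)$ would then be uniformly negative near $\mathcal C$, while $V(s)-v$ has a positive lower bound on the rest of $\Omega_s$. So $s+\alpha(\hat s-s)$ would have positive margin for small $\alpha>0$.

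For $\hat u\in L^\infty(0,T)$, let $\hat s$ solve $\hat s^{(k)}=\hat u$ with zero initial data, and put $f=\hat s-s$. Let $\mathcal A$ be the set of tuples
$$(g_1,\dots,g_{k-1},e)\in C(\mathcal C)\times C[0,T]^{k-2}\times\mathbb R^k$$
for which some $\hat u$ with $\|\hat u\|_\infty<A_k$ gives
$$g_1>\ell_s(f)\ \text{on }\mathcal C,\qquad\|\hat s^{(i)}-g_i\|_\infty<A_i\ \ (2\le i<k),\qquad e=\big(f^{(i)}(T)\big)_{i=0}^{k-1}.$$
This set is nonempty and convex. It is open because the affine map $\hat u\mapsto e$ is onto. We have just shown that $0\notin\mathcal A$.

By the Hahn–Banach theorem, a nonzero functional $(\nu_1,\dots,\nu_{k-1},\mu)$ is nonnegative on the closure of $\mathcal A$. Increasing $g_1$ shows that $\nu_1\ge0$. For all $\hat u$ with $\|\hat u\|_\infty\le A_k$ and all continuous $h_i$ with $\|h_i\|_\infty\le A_i$,
$$\int\ell_s(f)\,d\nu_1+\sum_{i=2}^{k-1}\int\big(\hat s^{(i)}-h_i\big)d\nu_i+\mu\cdot e\ge0 .\tag{21}$$

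Taking $\hat u=u$ gives $x_i\,d\nu_i=A_i\,d|\nu_i|$. Define the $P_i$ by (2), with $P_i(T)=-\mu_i$. Taking $h_i=x_i$ in (21) and using (4) gives $\int p(\hat u-u)\,dt\le0$ for all admissible $\hat u$. Hence $pu=A_k|p|$ a.e., and (1) holds.

If $H_k=0$, then (20) gives $p=0$ and $\nu_i=0$ for all $i$. By (2), all $P_i$ vanish, so $\mu=0$, a contradiction. Thus $H_k>0$, and dividing the multipliers by $H_k$ gives (3). ∎
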